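\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On Hosting Divisible Services with Asymmetric Switching Costs: A Tight $\Theta(d\log d)$ Worst-Case Ratio for Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application provider who rents edge resources pays to fetch a service and pays little or nothing to evict it. For a single service this asymmetry is only a matter of accounting. It becomes an obstacle when the fetch costs of several services interact, as they do under parallel downloads. We study $d$ divisible services with arbitrary nonnegative convex rent and service costs. The switching cost is subadditive and positively homogeneous and allows no free round trip, but it need not be symmetric. Every policy starts and ends with an empty server. This is convex function chasing under an asymmetric norm.

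For symmetric norms the optimal competitive ratio is $\Theta(d)$, and the functional Steiner point attains it. We show that without symmetry the ratio of that policy can be $d^2$ or more. We propose a deterministic policy, RetroPricing (RP), whose ratio is $O(d\log d)$ for every switching cost in our class. This is best possible: under parallel downloads, every randomized policy has ratio at least $d(\ln d-2)$. Among switching costs with free eviction, the worst-case optimal ratio is $(1+o(1))\,d\ln d$. If service costs are revealed only after each decision, and one unit of switching can save at most $\ell$ units of service cost in a slot, the upper and lower bounds both scale by $1+\ell$.

In addition, consider i.i.d.\ arrivals on a bounded server, with a fixed Lipschitz rent and a mean cost that has a sharp minimum. After an initial period, the per-slot gap between RP and the optimal online policy is then exponentially small in the scale of the switching cost.
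\end{abstract}

\section{Introduction}
Edge platforms let an application provider rent resources close to its users for short periods. The provider has to balance the rent, the cost of requests that the edge cannot serve, and the cost of changing what is hosted. Narayana, Moharir and Karamchandani \cite{NMK} studied this trade-off for one service, which costs $M$ to fetch and nothing to evict. Their policy, RetroRenting, acts when hindsight shows that it should have acted earlier. They analyze it against an adversary and under i.i.d.\ arrivals, with the aim of finding one rule that works well in both settings.

Fetching and evicting have different prices in that model, whereas the general theory of online problems with switching costs is mostly a theory of metrics. For one service the mismatch is easy to remove. Fetches and evictions alternate, so each can be charged $M/2$. The same device works for many services if their fetch costs add up.

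It fails when the costs do not add up. Suppose that $d$ services are downloaded in parallel, and that the provider pays for the time until the last download ends. Changing the hosted amounts by a vector $v$ then costs
\begin{equation}\label{eq:parallel}
\gamma(v)=M\max_{1\le i\le d} v_i^+ ,
\end{equation}
where $u^+=\max\{u,0\}$. Fetching all services at once and evicting them one at a time costs $M$. The same cycle run backwards costs $dM$. No redistribution of the charges makes such a cost symmetric. The same phenomenon can occur when services share downloaded data, or when one service is cheap to convert into another but not back.

Our goal is to determine how much harder online decisions become when switching is irreversible in this sense. We consider divisible services, convex costs, and switching costs that satisfy the triangle inequality and scale linearly. With a symmetric switching cost this is convex function chasing, whose optimal competitive ratio is $\Theta(d)$ in every norm \cite{Sellke,Christianson}. Applying that theory to a symmetrized cost gives only $O(d^2)$ for our problem.

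\subsection{Our Contributions}
We show that the worst-case optimal ratio is $\Theta(d\log d)$. Asymmetry therefore makes the problem strictly harder, but only by a logarithmic factor.

The upper bound (Theorem~\ref{thm:upper}) is attained by a policy that we call RetroPricing (RP). It holds for every switching cost in our class, however large the ratio between the cost of a cycle and the cost of its reverse. The lower bound (Theorem~\ref{thm:lower}) holds for the cost \eqref{eq:parallel} and for randomized policies. For costs with free eviction, the two bounds agree in their leading constant. They also give the tight worst-case dependence on the parameter $\ell$, which measures how much an unforeseen slot can cost.

We further show that RP is nearly optimal for i.i.d.\ arrivals when the rent is fixed, the mean cost has a sharp minimum and switching is expensive (Theorem~\ref{thm:stoch}). Finally, we show that the quadratic loss is real for the policy that is optimal under symmetric norms (Theorem~\ref{thm:fsp}).

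The upper bound for general switching costs uses a recent theorem from convex geometry, quoted as Lemma~\ref{lem:gauss}. All other results, including the sharp bound for free eviction, use only textbook facts.

\subsection{Related Work}
The hosting model of \cite{NMK} has been extended to partial hosting \cite{Partial} and studied from the viewpoint of regret \cite{Regret}. A similar one-sided switching cost appears in data center provisioning \cite{LWAT}. In these works the switching cost is a norm plus a linear function, so every cycle costs the same in both directions. Non-additive fetch costs have been studied in block-aware caching \cite{Block}, where requests have the special form of paging. Borodin, Linial and Saks \cite{BLS} allow asymmetric costs in finite task systems. Their bounds grow with the number of states and do not apply to a continuum of configurations.

Friedman and Linial \cite{FL} introduced convex body chasing, and Bubeck, Lee, Li and Sellke \cite{BLLS} obtained the first finite ratio in all dimensions. The Steiner point was brought to the problem in \cite{BKLLS}. Argue, Gupta, Guruganesh and Tang \cite{AGGT} proved an $O(d)$ bound in Euclidean space. Sellke \cite{Sellke} proved a bound of $d+1$ for convex functions in every norm, and Christianson \cite{Christianson} recently proved an $\Omega(d)$ lower bound in every norm. All of these results assume symmetry. For general asymmetric costs we know of no earlier upper bound below $O(d^2)$ and no superlinear lower bound.

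The work closest to ours is \cite{Sellke}. We take from it the scheme of averaging hindsight optima over linear perturbations, and of bounding the movement by the divergence theorem. In one dimension, a random linear perturbation was used earlier in \cite{Tale}, and exponential perturbations are familiar from online learning \cite{KV}. What is new here is the distribution of the perturbation. We show that the uniform distribution on the dual body, used in \cite{Sellke}, fails, and that a distribution on a small \emph{reflected} copy of that body is order-optimal in the worst case.

Most of the reflected copy lies inside the body. This is an instance of the partial containment phenomenon of Bizeul and Klartag \cite{BK}, which builds on work of Eldan and Lehec \cite{EL}. Each stage of our lower bound is a fractional version of the paging lower bound of Fiat et al.\ \cite{Fiat}. Asymmetry lets the offline policy pay for all the stages with one download.

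\section{System Setup}
\subsection{Network Model}
A back-end server stores $d$ divisible services, and an edge server can host parts of them. A \emph{configuration} is a point of a closed convex set $\X\subseteq\R^d$. This set contains the origin, which represents the empty edge server. The main example is $\X=[0,1]^d$, where the coordinates are the hosted fractions of the services.

\subsection{Sequence of Events in a Time-slot}
The system starts at $x_0=0$. In slot $t$, a function $c_t$ is announced. We call it the rent, and it includes any other cost that is known in advance. The policy then chooses $x_t\in\X$. After that, requests arrive and determine a service cost function $g_t$. The number $T$ of slots is not known beforehand. After slot $T$ the system returns to the origin.

\subsection{Cost Model and Constraints}
The cost of a policy $\mathcal P$ in slot $t$ and its total cost are
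\begin{align*}
C_t^{\mathcal P}&=\gamma(x_t-x_{t-1})+c_t(x_t)+g_t(x_t),\\
C^{\mathcal P}&=\sum_{t=1}^T C_t^{\mathcal P}+\gamma(-x_T).
\end{align*}
The following conditions hold throughout the paper.
\begin{enumerate}
\item[--] \emph{Switching cost}: $\gamma:\R^d\to[0,\infty)$ satisfies $\gamma(u+v)\le\gamma(u)+\gamma(v)$ and $\gamma(sv)=s\gamma(v)$ for $s\ge0$. No round trip is free, that is,
\[
\|v\|:=\gamma(v)+\gamma(-v)>0\quad\text{for }v\ne0.
\]
Thus $\|\cdot\|$ is a norm. We say that $\gamma$ has \emph{free eviction} if $\gamma(v)=\gamma(v^+)$ for all $v$, where $v^+$ is taken coordinatewise.
\item[--] \emph{Rent cost}: $c_t:\X\to[0,\infty]$ is convex, lower semicontinuous, and finite somewhere.
\item[--] \emph{Service cost}: $g_t:\X\to[0,\infty)$ is convex. For a fixed $\ell\ge0$ and all $x,y\in\X$,
\begin{equation}\label{eq:ell}
g_t(x)-g_t(y)\le \ell\,\gamma(y-x).
\end{equation}
\end{enumerate}

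\begin{remark}
The model of \cite{NMK} corresponds to $\X=[0,1]$, $\gamma(v)=Mv^+$, a linear rent, and $g_t(x)=X_t-x\min\{X_t,\kappa\}$. Here $X_t$ is the number of requests, $\kappa$ is the capacity of the edge server, $x$ is the probability of hosting, and $\ell=\kappa/M$. Taking $g_t=0$ and $\ell=0$ gives convex function chasing. If, moreover, $c_t$ takes only the values $0$ and $\infty$, we get convex body chasing.
\end{remark}

\begin{remark}
The final charge $\gamma(-x_T)$ is zero if eviction is free and $\X\subseteq\R_+^d$. If $\X$ is bounded, omitting it changes our upper bounds only by an additive constant. Some such convention is necessary. For example, let $\X=[-1,0]^2$ and $\gamma(v)=v_1^++v_2^+$. Require a point of the segment from $(-1,0)$ to $(0,-1)$, and then require a random endpoint. Without the final charge, the offline cost is zero and the expected online cost is $1/2$.
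\end{remark}

\subsection{Arrival Process and Rent Costs}
In the adversarial setting, the functions $c_t$ and $g_t$ are arbitrary, subject to the conditions above. In the stochastic setting we add the following assumption.

\begin{assumption}\label{ass:iid}
The set $\X$ has finite diameter $D$ in $\|\cdot\|$, and $0<\ell\le1$. The rent is a fixed finite function $c$ that is $\ell$-Lipschitz in $\|\cdot\|$. The functions $g_t$ are i.i.d.\ with finite mean. The mean cost $F=c+\E g_1$ has a sharp minimum: for some $x^*\in\X$ and $\lambda\in(0,1]$,
\[
F(x)\ge F(x^*)+\lambda\ell\,\|x-x^*\|\quad\text{for all }x\in\X.
\]
\end{assumption}

In the single-service model, sharpness says that the mean number of requests the edge can serve differs from the rent.

\subsection{Algorithmic Challenge}
An \emph{offline} policy knows the entire input. An \emph{online} policy knows $\X$ and $\gamma$, and must choose $x_t$ having seen only $c_1,\dots,c_t$ and $g_1,\dots,g_{t-1}$. It may be randomized, in which case the input does not depend on its random choices.

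\subsection{Metric and Goal}
Let $\OPT$ be the infimum of the total cost over offline policies. The \emph{competitive ratio} $\rho^{\mathcal P}$ is the least $\rho$ such that $\E[C^{\mathcal P}]\le\rho\cdot\OPT$ for every finite input.

Under Assumption~\ref{ass:iid}, $g_t$ is independent of $x_t$. Hence every online policy, even one that knows the distribution, has expected cost at least $F(x^*)$ in each slot. In this setting we measure the gap $\Delta_t^{\mathcal P}=\E[C_t^{\mathcal P}]-F(x^*)$.

\section{Main Results and Discussion}
This section describes the policy and states the results. Section~\ref{sec:outlines} explains the ideas, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Our Policy: RetroPricing (RP)}
RP asks which configuration would now be best in hindsight if whatever is hosted could be sold at a vector $\theta$ of unit prices. It then averages the answer over a fixed distribution of prices.

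The admissible prices are those at which no switch makes an immediate profit:
\[
K=\{\theta\in\R^d:\ \theta\cdot v\le\gamma(v)\text{ for all }v\}.
\]
The set $K$ is compact and convex, and $\gamma(v)=\max_{\theta\in K}\theta\cdot v$. It has nonempty interior because no round trip is free. Let $b$ be its centroid, and put $K_0=K-b$.

List the cost functions in the order in which they are revealed, so that $f_{2t-1}=c_t$ and $f_{2t}=g_t$. A \emph{plan} is a sequence $y_1,\dots,y_n\in\X$, with $y_0=0$. For $\theta\in K$, let $V_0(\theta)=0$ and
\begin{equation}\label{eq:V}
V_n(\theta)=\inf_{\text{plans}}\Big\{\sum_{s=1}^n\big[f_s(y_s)+\gamma(y_s-y_{s-1})\big]-\theta\cdot y_n\Big\}.
\end{equation}
Let $Y_n(\theta)$ be the last point of an optimal plan. By Lemma~\ref{lem:V} below, it exists and is unique for almost every $\theta\in K$.

\begin{definition}[Price laws]
A \emph{price law} consists of a convex body $Q\subset\R^d$ and a Lipschitz function $w:Q\to[0,\infty)$ that vanishes on $Q\setminus K$ and has $Z=\int_Q w>0$. It defines a random price $\Theta$ with density $w/Z$ on $Q$. We use two price laws.
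\begin{enumerate}
\item[--] \emph{Reflected law}, for any $\gamma$. Let $p(u)=\inf\{s>0:u\in sK_0\}$, let $U$ be uniform on $K_0$, and let $a=2\,\E[p(-U)]$. Set
\[
Q=b-K_0/a,\qquad w(\theta)=\big(1-p(\theta-b)\big)^+.
\]
\item[--] \emph{Exponential law}, for $\gamma$ with free eviction. Let $m\in K$ maximize $\prod_i m_i$, and let $a=\ln\big(1+d(1+\ln d)\big)$. Set
\[
Q=\prod_{i=1}^d[0,m_i],\qquad w(\theta)=\exp\Big(a\sum_{i=1}^d\frac{\theta_i}{m_i}\Big).
\]
\end{enumerate}
\end{definition}

Lemmas~\ref{lem:reflect} and~\ref{lem:exp} verify that these are price laws. Algorithm~\ref{algo:RP} defines the policy. Its parameter $\varepsilon$ keeps the prices away from the boundary of $K$.

\begin{algorithm}
\caption{RetroPricing (RP)}\label{algo:RP}
Input: $\X$, $\gamma$, a price law, and $\varepsilon\in(0,1)$\\
Let $\Theta_\varepsilon=(1-\varepsilon)\Theta+\varepsilon b$\\
\For{\textbf{each} time-slot $t$}{
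Observe $c_t$ and set $f_{2t-1}=c_t$\\
Host $x_t=\E\big[Y_{2t-1}(\Theta_\varepsilon)\big]$\\
Observe $g_t$ and set $f_{2t}=g_t$
}
\end{algorithm}

\begin{remark}
RP is deterministic, since it hosts an average. It needs neither $\ell$ nor any statistics of the arrivals. Each value $Y_n(\theta)$ is the solution of a convex program. We treat the average as exact and make no claim about running time.
\end{remark}

\subsection{Performance Guarantees for RP}
\subsubsection{Adversarial setting}
Our main result bounds the competitive ratio in terms of $d$ and $\ell$, uniformly over switching costs.

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ such that the following hold for all $d\ge1$, $\ell\ge0$ and $\varepsilon\in(0,1)$.

(a) For every switching cost $\gamma$, RP with the reflected law has
\[
\rho^{\mathrm{RP}}\le 1+\frac{1+\ell}{1-\varepsilon}\,A\,d\ln(2d).
\]

(b) If $\gamma$ has free eviction, RP with the exponential law has
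\[
\rho^{\mathrm{RP}}\le 1+\frac{1+\ell}{1-\varepsilon}\,d\,\big(\ln d+\ln(2+\ln d)+2\big).
\]
\end{theorem}

The next theorem shows that neither the logarithm nor the factor $1+\ell$ can be removed. Let $H_k=1+\frac12+\dots+\frac1k$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\ell\ge0$ and $\X=[0,1]^d$, and let $\gamma$ be the parallel download cost \eqref{eq:parallel}. Every online policy $\mathcal P$, deterministic or randomized, has
\[
\rho^{\mathcal P}\ge(1+\ell)\big((d+1)H_d-2d\big)\ge(1+\ell)\,d\,(\ln d-2).
\]
This remains true if an additive constant is allowed in the definition of the ratio.
\end{theorem}

Thus, for $d\ge2$, the optimal ratio under the worst switching cost is $\Theta((1+\ell)\,d\log d)$. Under the worst switching cost with free eviction it is
\[
(1+o(1))\,(1+\ell)\,d\ln d\qquad(d\to\infty),
\]
uniformly in $\ell$, as one sees by taking $\varepsilon=1/d$. In particular, parallel downloading is asymptotically the hardest cost with free eviction. For $\ell=0$ and large $d$, it is strictly harder than every norm in the same dimension.

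\subsubsection{Stochastic arrivals}
The same policy is nearly optimal under Assumption~\ref{ass:iid} when $\ell$ is small.

\begin{theorem}\label{thm:stoch}
Under Assumption~\ref{ass:iid}, RP with any price law satisfies
\[
\Delta_t^{\mathrm{RP}}\le A_1D\,e^{-A_2/\ell}\qquad\text{for all }t\ge 2+\ell^{-2},
\]
where $A_1,A_2>0$ depend only on $d$, $\varepsilon$ and $\lambda$.
\end{theorem}

Multiplying $\gamma$ by $M\ge1$ multiplies $D$ by $M$, divides $\ell$ by $M$, and leaves $\lambda$ unchanged. The gap therefore decays exponentially in $M$, which is the behavior found for RetroRenting in \cite{NMK}.

\subsection{Performance of the Functional Steiner Point}
The functional Steiner point (FSP) of \cite{Sellke} is Algorithm~\ref{algo:RP} with $\varepsilon=0$ and $\Theta$ uniform on $K$. It is order-optimal for every norm, so it is the natural policy to try first.

\begin{theorem}\label{thm:fsp}
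Let $\X=[0,1]^d$, let $\gamma$ be given by \eqref{eq:parallel}, and let $\ell=0$. Then $\rho^{\mathrm{FSP}}\ge d^2$.
\end{theorem}

The gain in Theorem~\ref{thm:upper} thus comes from changing the price distribution. A sharper analysis of the known policy could not provide it.

\section{Proof Outlines}\label{sec:outlines}
\subsection{Proof Outline for Theorem \ref{thm:upper}}
The hindsight optimum is $Y_n=-\nabla V_n$, and the functions $V_n$ increase from $0$ to at most $\OPT$. Integration by parts therefore bounds the total switching cost by a multiple $\Lambda$ of $\OPT$, where $\Lambda$ depends only on $\gamma$ and the price law.

For a uniform price on a body $Q$, the quantity $\Lambda$ is a ratio of surface to volume, in which each boundary point is weighted by the cost of moving along the \emph{inward} normal. This is the support function of $-K$ at the outward normal. A translate of $-K/a$ therefore has $\Lambda=ad$. To fit all of it inside $K$, one may need $a=d$. However, it suffices to fit a constant fraction of its volume. A linear cutoff discards the rest, at the price of a constant factor and an additive $O(d)$. A constant fraction fits for some $a=O(\log d)$.

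With free eviction, $K$ lies between a box and a simplex, and an explicit product density on the box does the same job.

\subsection{Proof Outline for Theorem \ref{thm:lower}}
The rent imposes a quota on the total amount hosted, and the quota drops one unit at a time. After each drop, all but one of the $k$ services still in use are requested in random order. An online policy does not know which one to give up, and pays about $(1+\ell)M\ln k$. The offline policy evicts the right service for free, so it downloads only once for all values of $k$.

\subsection{Proof Outline for Theorem \ref{thm:stoch}}
We cut the recent past into blocks of order $1/\ell$ slots. With high probability, the total cost in each block has a sharp minimum at $x^*$. Moving within a block cannot pay for itself. Comparing an optimal plan with one that jumps to $x^*$ then shows that its distance from $x^*$ decays geometrically.

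\subsection{Proof Outline for Theorem \ref{thm:fsp}}
A tiny charge $\delta$ for exceeding a quota makes FSP evict about $d\delta$ of every service. The services are then requested one at a time, so FSP pays for $d$ separate downloads. The offline policy simply pays $\delta$.

\section{Proofs}\label{sec:proofs}
For $\theta\in K$, write $\gamma_\theta(v)=\gamma(v)-\theta\cdot v$. Then $\gamma_\theta\ge0$ and $\gamma_\theta(v)+\gamma_\theta(-v)=\|v\|$. Since $y_0=0$, the objective in \eqref{eq:V} equals
\begin{equation}\label{eq:tilted}
\sum_{s=1}^n\big[f_s(y_s)+\gamma_\theta(y_s-y_{s-1})\big].
\end{equation}
The function $\gamma_b$ is the support function of $K_0$. A convex body $K_0$ with centroid at the origin satisfies $-K_0\subseteq dK_0$ (see \cite{Schneider}), and so
\begin{equation}\label{eq:minkowski}
\gamma_b(-v)\le d\,\gamma_b(v)\quad\text{for all }v.
\end{equation}
We write $|Q|$ for the volume of $Q$, $\mathbf n$ for its outward unit normal, and $S$ for surface measure on $\partial Q$.

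\subsection{Proof of Theorem \ref{thm:upper}}
The first three lemmas adapt the argument of \cite{Sellke} to a general price law and to our order of events.

\begin{lemma}\label{lem:V}
Let $1\le n\le 2T$.
\begin{enumerate}
\item[(i)] $V_n$ is concave, and $0\le V_{n-1}\le V_n\le\OPT$ on $K$.
\item[(ii)] For almost every $\theta\in K$, an optimal plan exists, every optimal plan ends at $Y_n(\theta)=-\nabla V_n(\theta)$, and
\[
f_n(Y_n(\theta))\le V_n(\theta)-V_{n-1}(\theta).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
$V_n$ is an infimum of affine functions of $\theta$, so it is concave. The terms of \eqref{eq:tilted} are nonnegative, so $0\le V_{n-1}\le V_n$. Given offline decisions $x_1,\dots,x_T$, use the plan $y_{2t-1}=y_{2t}=x_t$. Since $-\theta\cdot x_T\le\gamma(-x_T)$, we get $V_{2T}\le\OPT<\infty$.

If $\theta$ is interior to $K$, then $\gamma_\theta$ is at least a positive multiple of the Euclidean norm. So \eqref{eq:tilted} has compact sublevel sets in $\X^n$, and an optimal plan exists. If it ends at $y_n$, then using the same plan at another price $\theta'$ gives
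\[
V_n(\theta')\le V_n(\theta)-(\theta'-\theta)\cdot y_n.
\]
Hence $y_n=-\nabla V_n(\theta)$ wherever $V_n$ is differentiable, which is almost everywhere. Finally, the first $n-1$ terms of \eqref{eq:tilted} sum to at least $V_{n-1}(\theta)$, and the last term is at least $f_n(y_n)$.
\end{IEEEproof}

For a price law $(Q,w)$, define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1Z\Big[\int_{\partial Q}w\,\gamma(-\mathbf n)\dd S+\int_Q\gamma(\nabla w)\dd\theta\Big].
\end{equation}
The next lemma converts an increase of $V_n$ into a bound on switching.

\begin{lemma}\label{lem:parts}
There is a nonnegative measure $\nu$ on $K$, of total mass $\Lambda$, such that every Lipschitz function $\varphi:K\to[0,\infty)$ satisfies
\[
\gamma\big(-\E[\nabla\varphi(\Theta)]\big)\le\int_K\varphi\dd\nu.
\]
Moreover, replacing $\gamma$ by $\gamma_b$ in \eqref{eq:Lambda} does not change $\Lambda$.
\end{lemma}
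\begin{IEEEproof}
Extend $\varphi$ to a nonnegative Lipschitz function on $\R^d$. The divergence theorem for the Lipschitz function $\varphi w$ on $Q$ gives
\begin{equation}\label{eq:div}
-\int_Q w\nabla\varphi\dd\theta=\int_{\partial Q}\varphi w\,(-\mathbf n)\dd S+\int_Q\varphi\nabla w\dd\theta.
\end{equation}
Divide by $Z$ and apply $\gamma$. Since $\gamma$ is a maximum of linear functions and $\varphi,w\ge0$, the inequality follows with
\[
\dd\nu=Z^{-1}\big[w\,\gamma(-\mathbf n)\dd S+\gamma(\nabla w)\dd\theta\big].
\]
This measure is carried by $K$, because $w$ vanishes on the relatively open set $Q\setminus K$.

Taking $\varphi=1$ in \eqref{eq:div} gives $\int_{\partial Q}w\,(-\mathbf n)\dd S+\int_Q\nabla w\dd\theta=0$. So subtracting a linear function from $\gamma$ does not change \eqref{eq:Lambda}.
\end{IEEEproof}

\begin{lemma}\label{lem:ratio}
With any price law, $\rho^{\mathrm{RP}}\le1+(1+\ell)\Lambda/(1-\varepsilon)$.
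\end{lemma}
\begin{IEEEproof}
Let $V_{2T+1}$ be the constant function $\OPT$. The set $(1-\varepsilon)K+\varepsilon b$ is a compact subset of the interior of $K$, so each $V_n$ is Lipschitz on it. Define
\[
z_n=-\E[\nabla V_n(\Theta_\varepsilon)],\qquad 0\le n\le 2T+1.
\]
Then $z_0=z_{2T+1}=0$. For $1\le n\le2T$ we have $z_n=\E[Y_n(\Theta_\varepsilon)]\in\X$, and RP hosts $x_t=z_{2t-1}$. By Jensen's inequality and Lemma~\ref{lem:V},
\begin{equation}\label{eq:hit}
\sum_{n=1}^{2T}f_n(z_n)\le\E[V_{2T}(\Theta_\varepsilon)]\le\OPT.
\end{equation}

For $1\le n\le 2T+1$ and $\theta\in K$, let
\[
\varphi_n(\theta)=(V_n-V_{n-1})\big((1-\varepsilon)\theta+\varepsilon b\big).
\]
These functions are nonnegative and Lipschitz, and their sum is $\OPT$. Also, $-\E[\nabla\varphi_n(\Theta)]=(1-\varepsilon)(z_n-z_{n-1})$. Lemma~\ref{lem:parts} gives
\begin{equation}\label{eq:move}
\Gamma:=\sum_{n=1}^{2T+1}\gamma(z_n-z_{n-1})\le\frac{\Lambda}{1-\varepsilon}\,\OPT.
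\end{equation}
By subadditivity, the switching cost of RP, including the final charge, is at most $\Gamma$. Its rent in slot $t$ is $f_{2t-1}(z_{2t-1})$. By \eqref{eq:ell}, its service cost in slot $t$ is
\[
g_t(z_{2t-1})\le f_{2t}(z_{2t})+\ell\,\gamma(z_{2t}-z_{2t-1}).
\]
Thus $C^{\mathrm{RP}}\le\sum_n f_n(z_n)+(1+\ell)\Gamma$, and \eqref{eq:hit} and \eqref{eq:move} complete the proof.
\end{IEEEproof}

It remains to bound $\Lambda$ for the two price laws. We start with the reflected law.

\begin{lemma}\label{lem:reflect}
The reflected law is a price law, and $\Lambda\le 2d(a+1)$.
\end{lemma}
\begin{IEEEproof}
The function $w$ is Lipschitz, takes values in $[0,1]$, and vanishes outside $K$. The point $b-U/a$ is uniform on $Q$, so
\[
\frac{Z}{|Q|}=\E\Big[\Big(1-\frac{p(-U)}{a}\Big)^+\Big]\ge1-\frac{\E[p(-U)]}{a}=\frac12.
\]
By Lemma~\ref{lem:parts}, we may evaluate \eqref{eq:Lambda} with $\gamma_b$ in place of $\gamma$.

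The support function of $Q-b=-K_0/a$ is $v\mapsto\gamma_b(-v)/a$. So at a boundary point $\theta$ of $Q$ with normal $\mathbf n$, we have $\gamma_b(-\mathbf n)=a\,(\theta-b)\cdot\mathbf n\ge0$. By the divergence theorem,
\[
\int_{\partial Q}w\,\gamma_b(-\mathbf n)\dd S\le a\int_{\partial Q}(\theta-b)\cdot\mathbf n\dd S=a\,d\,|Q|.
\]

Almost everywhere, $\nabla w(\theta)$ is either $0$ or $-\nabla p(\theta-b)$. As $p$ is sublinear, $\nabla p(u)\cdot v\le p(v)\le1$ for all $v\in K_0$. That is, $\gamma_b(\nabla p(u))\le1$. By \eqref{eq:minkowski}, $\gamma_b(\nabla w)\le d$ almost everywhere. Hence $\Lambda\le(ad+d)|Q|/Z\le2d(a+1)$.
\end{IEEEproof}

To bound $a$ we use a known comparison theorem. A random vector is \emph{isotropic} if it has mean zero and identity covariance. A \emph{gauge} is a finite, nonnegative, convex and positively homogeneous function.

\begin{lemma}[Gaussian comparison \cite{EL,BK,BKL}]\label{lem:gauss}
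There is an absolute constant $A_0$ with the following property. Let $d\ge2$, let $U$ be an isotropic log-concave random vector in $\R^d$, and let $G$ be a standard Gaussian vector in $\R^d$. Then every gauge $q$ satisfies
\[
\frac{\E[q(G)]}{A_0\sqrt{\ln d}}\le\E[q(U)]\le A_0\sqrt{\ln d}\;\E[q(G)].
\]
\end{lemma}

This is \cite[Theorem~1.5]{BK}, whose upper inequality is due to \cite{EL}. It is stated there with an additional factor $\psi_d$, the Kannan--Lov\'asz--Simonovits constant, which is now known to be bounded \cite{BKL}. See also \cite{Bizeul}, which derives the comparison from the third-moment bound of \cite{Letwin}. The older estimate $\psi_d=O(\sqrt{\ln d})$ of \cite{Klartag} would give Theorem~\ref{thm:upper}(a) with $\ln^2(2d)$ in place of $\ln(2d)$.

\begin{lemma}\label{lem:a}
In the reflected law, $a=1$ if $d=1$, and $a\le2A_0^2\ln d$ if $d\ge2$.
\end{lemma}
\begin{IEEEproof}
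For $d=1$, $K_0$ is a symmetric interval and $\E[p(-U)]=1/2$. Let $d\ge2$. An invertible linear transformation of $K_0$ does not change $\E[p(-U)]$. Since $\E[U]=0$, we may therefore assume that $U$ is isotropic. Apply the upper inequality of Lemma~\ref{lem:gauss} to the gauge $u\mapsto p(-u)$, use the symmetry of $G$, and apply the lower inequality to $p$:
\begin{align*}
\E[p(-U)]&\le A_0\sqrt{\ln d}\;\E[p(-G)]\\
&=A_0\sqrt{\ln d}\;\E[p(G)]\le A_0^2\ln d\;\E[p(U)].
\end{align*}
The claim follows because $p(U)\le1$.
\end{IEEEproof}

For free eviction we can compute directly. The normalization by a point of maximal product is classical \cite{Loz}.

\begin{lemma}\label{lem:exp}
If $\gamma$ has free eviction, the exponential law is a price law, and $\Lambda\le d\,(\ln d+\ln(2+\ln d)+2)$.
\end{lemma}
\begin{IEEEproof}
Let $e_i$ be the $i$-th unit vector. Since $\gamma(-e_i)=0$, we have $K\subseteq\R_+^d$. As $K$ has nonempty interior, all $m_i$ are positive. For $\theta\in Q$ and any $v$,
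\[
\theta\cdot v\le m\cdot v^+\le\gamma(v^+)=\gamma(v).
\]
So $Q\subseteq K$, and $(Q,w)$ is a price law.

The point $m$ maximizes $\sum_i\ln\theta_i$ over $K$. The first-order condition gives $\sum_i\theta_i/m_i\le d$ for all $\theta\in K$. Together with $K\subseteq\R^d_+$, this yields
\begin{equation}\label{eq:simplex}
\gamma(v)\le d\,\max_i\,(m_iv_i)^+.
\end{equation}
The $i$-th coordinate of $\nabla w$ is $aw/m_i$. By \eqref{eq:simplex}, $\gamma(\nabla w)\le a\,d\,w$, so the integral over $Q$ contributes at most $ad$ to $\Lambda$.

On the face $\theta_i=m_i$, we have $\gamma(-\mathbf n)=\gamma(-e_i)=0$. On the face $\theta_i=0$, we have $\gamma(-\mathbf n)=\gamma(e_i)\le d\,m_i$. The integral of $w/Z$ over this face is the density of $\Theta_i$ at zero, which is $a/(m_i(e^a-1))$. Summing over $i$ gives
\[
\Lambda\le ad+\frac{a\,d^2}{e^a-1}=d\Big(a+\frac{a}{1+\ln d}\Big).
\]
Finally, $a\le\ln d+\ln(2+\ln d)\le2(1+\ln d)$.
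\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Part (a) follows from Lemmas~\ref{lem:ratio}, \ref{lem:reflect} and~\ref{lem:a}. Part (b) follows from Lemmas~\ref{lem:ratio} and~\ref{lem:exp}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{IEEEproof}
Write $x(i)$ for the $i$-th coordinate of a configuration $x$. We construct a random input made of $R$ independent rounds. A round has stages $k=d,d-1,\dots,1$. Stage $k$ has a set $I_k$ of $k$ active services, where $I_d=\{1,\dots,d\}$. Draw a fresh uniformly random ordering $\pi_1,\dots,\pi_k$ of $I_k$, and put $I_{k-1}=I_k\setminus\{\pi_k\}$.

Stage $k$ has slots $j=0,\dots,k-1$. Define
\[
h_j(x)=\Big(\sum_{i=1}^d x(i)-(k-1)\Big)^++\sum_{s=1}^j\big(1-x(\pi_s)\big).
\]
The first term is the excess over a quota of $k-1$. The second is the shortfall on the services already requested in this stage. The cost announced in slot $j$ is $(2+\ell)Mh_j$. The service cost is $\ell M(1-x(\pi_{j+1}))$ for $j\le k-2$, and zero for $j=k-1$. These functions are convex and nonnegative on $\X$, and the service costs satisfy \eqref{eq:ell}.

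An offline policy can host exactly the services in $I_{k-1}$ throughout stage $k$. It pays no rent and no service cost. It pays $M$ at the start of a round and only evicts during the round. Thus $\OPT\le RM$ for every realization.

Now fix an online policy and a stage $k$. Let $x^j$ be its configuration in slot $j$, and let $\beta_j=h_j(x^j)$. The total shortfall on $I_k$ is
\[
\sum_{i\in I_k}\big(1-x^j(i)\big)\ge1-\Big(\sum_{i=1}^d x^j(i)-(k-1)\Big)^+.
\]
So the shortfall on $I_k\setminus\{\pi_1,\dots,\pi_j\}$ is at least $1-\beta_j$. Condition on the random choices of the policy and on all it has seen when it chooses $x^j$. Then $\pi_{j+1}$ is uniform on this set of $k-j$ services. For $j\le k-2$, the quantity $u_j=1-x^j(\pi_{j+1})$ therefore satisfies
\begin{equation}\label{eq:shortfall}
\E[u_j]\ge\frac{1-\E[\beta_j]}{k-j}\ge\frac1{k-j}-\E[\beta_j].
\end{equation}

The service cost in slot $j$ is $\ell Mu_j$. Since $x^{j+1}(\pi_{j+1})\ge1-\beta_{j+1}$, the switching cost in slot $j+1$ is at least $M(u_j-\beta_{j+1})$. The cost of the stage is thus at least
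\[
(1+\ell)M\sum_{j=0}^{k-2}u_j-M\sum_{j=1}^{k-1}\beta_j+(2+\ell)M\sum_{j=0}^{k-1}\beta_j.
\]
By \eqref{eq:shortfall}, its expectation is at least $(1+\ell)M(H_k-1)$.

We have $\sum_{k=1}^d(H_k-1)=(d+1)H_d-2d$. So for some realization of the input, the expected cost of the policy is at least
\[
RM(1+\ell)\big((d+1)H_d-2d\big),
\]
while $\OPT\le RM$. Letting $R\to\infty$ removes any additive constant. The last inequality of the theorem follows from $H_d\ge\ln d$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:stoch}}
Call a set $J$ of $B$ slots \emph{good} if, for all $x\in\X$,
\[
\sum_{s\in J}\big[(c+g_s)(x)-(c+g_s)(x^*)\big]\ge\tfrac12\lambda\ell B\,\|x-x^*\|.
\]

\begin{lemma}\label{lem:good}
Under Assumption~\ref{ass:iid}, a fixed set of $B$ slots fails to be good with probability at most $(1+16/\lambda)^d\,e^{-\lambda^2B/128}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:ell}, each $g_s$ is $\ell$-Lipschitz in $\|\cdot\|$. Let $\mathcal C$ be the cone generated by $\X-x^*$. For $v\in\mathcal C$, let $\xi_s(v)$ be the directional derivative of $c+g_s$ at $x^*$ along $v$. The function $\xi_s$ is positively homogeneous and $2\ell$-Lipschitz. By convexity, $\xi_s(x-x^*)$ is at most $(c+g_s)(x)-(c+g_s)(x^*)$. By bounded convergence and sharpness, $\E[\xi_s(v)]\ge\lambda\ell\|v\|$.

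The unit vectors of $\mathcal C$ have a $(\lambda/8)$-net of size at most $(1+16/\lambda)^d$. For $v$ in the net, the variables $\xi_s(v)$ are i.i.d.\ in $[-2\ell,2\ell]$. By Hoeffding's inequality, their sum over the $B$ slots is at least $\frac34\lambda\ell B$, except with probability $e^{-\lambda^2B/128}$. If this holds on the whole net, then the sum is at least $\frac12\lambda\ell B$ for every unit vector of $\mathcal C$, and the set is good.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stoch}]
Let $\eta=\varepsilon/(d+1)$. Every $\theta\in(1-\varepsilon)K+\varepsilon b$ satisfies $\gamma_\theta\ge\varepsilon\gamma_b$. By \eqref{eq:minkowski},
\begin{equation}\label{eq:eta}
\eta\|v\|\le\gamma_\theta(v)\le\|v\|.
\end{equation}
The Lipschitz bounds, together with $\gamma\le\|\cdot\|$ and $\ell\le1$, give
\begin{equation}\label{eq:gap}
\Delta_t^{\mathrm{RP}}\le3\,\E\|x_t-x^*\|+\E\|x_{t-1}-x^*\|.
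\end{equation}
This is at most $4D$, which proves the theorem for $\ell>\eta/4$ once $A_1$ is large enough. So assume $\ell\le\eta/4$, and put
\[
B=\lfloor\eta/(4\ell)\rfloor,\qquad q=\lambda\ell B/2.
\]
Then $\eta/(8\ell)\le B\le1/\ell$ and $\lambda\eta/16\le q<1$.

Fix $t>B^2$, and let $n_j=2(t-B^2+jB)-1$ for $0\le j\le B$. For $0\le j<B$, block $j$ consists of the steps $n_j<n\le n_{j+1}$. Its cost functions are $B$ copies of $c$ and the service costs of $B$ consecutive slots. Suppose that all $B$ of these sets of slots are good.

Let $y_1,\dots,y_{2t-1}$ be an optimal plan for a price $\theta\in(1-\varepsilon)K+\varepsilon b$. Let $r_j=\|y_{n_j}-x^*\|$, and let $L_j$ be the sum of $\|y_n-y_{n-1}\|$ over block $j$. Every point of the plan in block $j$ is within $L_j$ of $y_{n_j}$. By goodness and \eqref{eq:eta},
\begin{multline*}
\sum_{n=n_j+1}^{n_{j+1}}\big[f_n(y_n)-f_n(x^*)+\gamma_\theta(y_n-y_{n-1})\big]\\
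\ge qr_j-2B\ell L_j+\eta L_j\ge qr_j+\tfrac12\eta L_j.
\end{multline*}
Another plan follows this one up to step $n_i$, then moves to $x^*$ and stays there. The move contributes at most $r_i$ to \eqref{eq:tilted}. By optimality,
\begin{equation}\label{eq:decay}
\sum_{j=i}^{B-1}\big(qr_j+\tfrac12\eta L_j\big)\le r_i\qquad(0\le i<B).
\end{equation}
Let $\sigma_i=\sum_{j=i}^{B-1}r_j$. By \eqref{eq:decay}, $\sigma_0\le D/q$ and $\sigma_{i+1}=\sigma_i-r_i\le(1-q)\sigma_i$. Hence $r_{B-1}\le(1-q)^{B-1}D/q$. The case $i=B-1$ of \eqref{eq:decay} gives $L_{B-1}\le2r_{B-1}/\eta$. Therefore
\[
\|y_{2t-1}-x^*\|\le r_{B-1}+L_{B-1}\le\Big(1+\frac2\eta\Big)\frac{(1-q)^{B-1}}{q}\,D.
\]
Averaging over the price gives the same bound for $\|x_t-x^*\|$. If some block is not good, we use $\|x_t-x^*\|\le D$. By Lemma~\ref{lem:good} and the union bound,
\begin{multline*}
\E\|x_t-x^*\|\le\Big(1+\frac2\eta\Big)\frac{(1-q)^{B-1}}{q}\,D\\
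+B\Big(1+\frac{16}\lambda\Big)^d e^{-\lambda^2B/128}\,D.
\end{multline*}
Since $q\ge\lambda\eta/16$, both terms decay exponentially in $B\ge\eta/(8\ell)$, with constants that depend only on $d$, $\varepsilon$ and $\lambda$. For $t\ge2+\ell^{-2}$, both $t$ and $t-1$ exceed $B^2$, and \eqref{eq:gap} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:fsp}}
\begin{IEEEproof}
By scaling, assume $M=1$, so that $K=\{\theta\ge0:\sum_i\theta_i\le1\}$. All service costs are zero. Fix $\delta\in(0,1/d)$. The rent in the first slot is zero at $\mathbf 1=(1,\dots,1)$ and infinite elsewhere. Then come $R$ rounds, each with slots $j=0,\dots,d$. In slot $0$ the rent is $\delta(\sum_ix(i)-(d-1))^+$. In slot $j\ge1$ it is zero if $x(1)=\dots=x(j)=1$ and infinite otherwise. Staying at $\mathbf 1$ shows that $\OPT\le1+R\delta$.

Every plan of finite cost is at $\mathbf 1$ at the last rent step before a round. We claim that, once the rent of slot $j$ of the round is revealed, the function \eqref{eq:V} equals a constant plus
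\begin{equation}\label{eq:fspV}
-\theta\cdot\mathbf 1+\min\Big\{\delta,\ \min_{i>j}\theta_i\Big\}.
\end{equation}
This value is attained by staying at $\mathbf 1$, or by evicting one service $i>j$ in slot $0$.

For the lower bound, let a plan of finite cost be at $\mathbf 1-u$ in slot $0$ and end at $\mathbf 1-u'$. Then $u'_i=0$ for $i\le j$. Put $s=\max_i(u_i-u'_i)^+$. Apart from the term $-\theta\cdot\mathbf 1$, the round contributes at least
\[
\delta\Big(1-\sum_iu_i\Big)^++\frac1d\,(ds)+\sum_{i>j}\theta_iu'_i
\]
to the objective. The nonnegative quantities $(1-\sum_iu_i)^+$, $ds$ and $\sum_{i>j}u'_i$ add up to at least one, and $1/d>\delta$. This proves \eqref{eq:fspV}.

Let $j<d$ and $k=d-j$. By \eqref{eq:fspV} and Lemma~\ref{lem:V}, the amount of service $j+1$ that FSP lacks in slot $j$ is
\[
\mathbb P\Big(\Theta_{j+1}=\min_{i>j}\Theta_i<\delta\Big)=\frac{1-(1-k\delta)^d}{k}.
\]
Here we used that $k$ given coordinates of a uniform point of $K$ are all at least $\delta$ with probability $(1-k\delta)^d$. FSP fetches this amount in slot $j+1$. Letting $R\to\infty$ gives
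\[
\rho^{\mathrm{FSP}}\ge\sum_{k=1}^d\frac{1-(1-k\delta)^d}{k\delta}.
\]
The right-hand side tends to $d^2$ as $\delta\to0$.
\end{IEEEproof}

\section{Conclusions and Future Work}
For divisible services with convex costs, dropping the symmetry of the switching cost raises the worst-case optimal competitive ratio from order $d$ to order $d\log d$. The increase already occurs when downloads run in parallel and eviction is free. Deciding by hindsight remains order-optimal in the worst case, provided that the hindsight problem is averaged over suitable prices. Under Assumption~\ref{ass:iid}, the same policy approaches the optimal online cost exponentially fast as switching becomes expensive.

Two questions remain. We have determined the leading constant only for costs with free eviction, and we do not know whether $(1+o(1))\,d\ln d$ is achievable for every switching cost when $\ell=0$. Also, our lower bound concerns one particular cost. It would be useful to know whether the smallest value of \eqref{eq:Lambda} gives the order of the optimal ratio for each individual $\gamma$.

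\end{document}
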